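# Degraded State-Dependent Z Channels Approximate All Z Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how much is assumed when a finite-alphabet Z channel, whose state is known non-causally at both encoders, is called degraded given the state. We show that almost nothing is assumed. Every Z channel whose second transmitter has $q$ inputs can be made degraded by adding an independent $k$-ary state and one more output at the second receiver. For the worst channel, the least resulting growth of the capacity region is $(1+o(1))(\ln q)^2/\ln k$ as $k\to\infty$. When the first transmitter is absent, we find this worst-case growth exactly for all $k$ and $q$; it is asymptotic to $(q-1)/(2k)$. Every Z channel without state is also approximated, up to a shift of one rate, by a degraded channel whose degrading link does not see the state. Finally, for every state distribution, we determine how small the capacity of the nominally stronger receiver can be when the degraded receiver obtains a given rate from the second transmitter. This is also the exact smallest Gel'fand–Pinsker capacity compatible with a given capacity when the state is known at both ends.

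## I. Introduction

The Z channel has two transmitters and two receivers. Transmitter 1 is heard only by receiver 1, while transmitter 2 is heard by both receivers and has a message for each. The model is due to Vishwanath, Jindal and Goldsmith [2], and its degraded forms were studied by Chong, Motani and Garg [3]. Coding with a state known at the encoder goes back to Shannon [4] for causal knowledge and to Gel'fand and Pinsker [5] for non-causal knowledge. Steinberg [6] treated the degraded broadcast channel with such a state.

Hajizadeh and Monemizadeh [1] gave the state to both encoders of the Z channel. They call the channel degraded if $X_2\to(X_1,S,Y_2)\to Y_1$, and they state inner and outer bounds for this class. The Markov chain is conditioned on $S$, which receiver 2 does not know. The order of the receivers can therefore be reversed; for instance, $Y_1=(Y_2,S)$ is degraded. We ask what is left of the assumption. *Which capacity regions can degraded channels have, and how far can the reversal go with a given number of states?*

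We show that the capacity regions of degraded channels are dense among those of all finite Z channels, and we find the worst-case speed of approximation. The error is of order $1/k$ for $k$ added states when transmitter 1 is absent, but of order $1/\ln k$ in general. We know of no earlier reduction of general channels to this class. Two consequences are that the outer bound in [1] does not hold as stated, and that Marton coding with Gel'fand–Pinsker binning is suboptimal on some degraded channel. The latter uses the recent counterexample of Huang, Liu and Liu [10].

The closest earlier results on the size of the reversal concern a single receiver. Jafar [7, Theorem 2] showed that revealing the state to the receiver adds at most $H(S)$ to the capacity. Cohen and Zamir [8], and Yao and Jafar [9, Example 1], gave families with growing alphabets in which the multiplicative gain is unbounded. We determine the exact boundary for every state distribution. It gives a positive lower bound on the Gel'fand–Pinsker capacity even when the two-sided capacity is below $H(S)$, where the bound from [7] gives nothing.

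Our construction hides a symbol among random decoys, as in Rivest's chaffing and winnowing [11]. The key is known to the encoders but is too long to disclose, which recalls Maurer's bounded-storage cipher [12].

Section II contains the definitions and Section III the approximation theorems. Section IV treats a degrading link that does not see the state. Section V finds the largest possible reversal, and Section VI concludes. The proofs are in the Appendix.

## II. Definition

All alphabets are finite and logarithms are natural. We write $[k]=\{1,\dots,k\}$, $\varphi(x)=x\ln x$, $h$ for binary entropy, and $u_k$ for the uniform law on $[k]$.

A Z channel $\mathsf W$ consists of an i.i.d. state of law $p$ and memoryless laws $p(y_2|x_2,s)$ and $p(y_1|x_1,x_2,s)$. States of probability zero are discarded. As in [1], the messages are independent and uniform, and the encoders send $X_1^n(M_{11},S^n)$ and $X_2^n(M_{21},M_{22},S^n)$. Receiver 1 decodes $(M_{11},M_{21})$ from $Y_1^n$, and receiver 2 decodes $M_{22}$ from $Y_2^n$.

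The capacity region $\mathcal C(\mathsf W)$ is the closure of the set of triples $(R_{11},R_{21},R_{22})$ achievable with vanishing average error probability. Let $C_{21}$ and $C_{22}$ be the largest values of $R_{21}$ and $R_{22}$ in it. By [5],

$$C_{22}=\max_{p(u|s),\ x_2(u,s)}\big[I(U;Y_2)-I(U;S)\big].\tag{1}$$

If receiver 2 also knew the state, its capacity would be $\bar C=\max_{p(x_2|s)}I(X_2;Y_2|S)$.

**Definition 1.** The channel is *degraded* [1] if its outputs can be coupled so that

$$p(y_1,y_2|x_1,x_2,s)=p(y_2|x_2,s)\,p(y_1|x_1,y_2,s).$$

It is *strongly degraded* if the last factor does not depend on $s$.

**Definition 2.** A *$k$-state degraded extension* of $\mathsf W$ is a degraded channel $\mathsf W'$ with the same inputs, state $(S,K)$, and outputs $Y_1$ and $(Y_2,T)$. Here $K\in[k]$ is independent of $S$ and has any law. For every value of $K$, each of $Y_1$ and $Y_2$ has the same conditional law as in $\mathsf W$.

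Clearly $\mathcal C(\mathsf W)\subseteq\mathcal C(\mathsf W')$. The *excess* of $\mathsf W'$ is the least $\xi\ge0$ such that

$$(R_{11},R_{21},R_{22})\in\mathcal C(\mathsf W')\ \Longrightarrow\ \big(R_{11},R_{21},(R_{22}-\xi)^+\big)\in\mathcal C(\mathsf W).$$

Let $\Delta(k,q)$ be the supremum, over all $\mathsf W$ with $|\mathcal X_2|=q$, of the infimum of the excess over $k$-state degraded extensions. Let $\Delta_0(k,q)$ be the same supremum restricted to $|\mathcal X_1|=1$, that is, to broadcast channels.

**Definition 3.** The *$k$-slot channel* on an alphabet $\mathcal A$ maps $(X,K)\in\mathcal A\times[k]$ to $T\in\mathcal A^k$, where $T_K=X$ and the other entries are independent and uniform.

The *slot extension* of $\mathsf W$ takes $K$ uniform and lets $T$ be the output of this channel on input $(X_2,K)$. It is degraded, since $Y_1$ can be drawn from $p(y_1|X_1,T_K,S)$.

Finally, for a law $w$ on $[k]$ and $\pi\in(0,1]^k$, let $B_s\sim\mathrm{Bernoulli}(\pi_s)$ be independent and put

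$$G(w,\pi)=\mathbb E\,\varphi\Big(\sum_s\frac{w_sB_s}{\pi_s}\Big),\qquad r(w,\pi)=\sum_s w_s\ln\frac1{\pi_s}.$$

We write $G_q(w)$ when every $\pi_s$ equals $1/q$.

## III. The Main Result

In this section we find the cost of making an arbitrary channel degraded.

**Theorem 1.** *For $q\ge2$ and $k\ge eq$,*

$$\frac{(\ln q)^2}{\ln k+\ln q}\ \le\ \Delta(k,q)\ \le\ \frac{(\ln q)^2}{\ln k-1}+\frac{e(q-1)}{k}.$$

*The slot extension of every channel with $|\mathcal X_2|=q$ satisfies the upper bound.*

**Theorem 2.** *For $q\ge2$ and $k\ge1$, with $N\sim\mathrm{Binomial}(k,1/q)$,*

$$\Delta_0(k,q)=G_q(u_k)=\mathbb E\,\varphi(qN/k).$$

*The slot extension of every broadcast channel with $q$ inputs has at most this excess. The value is at most $\ln(1+(q-1)/k)$ and is asymptotic to $(q-1)/(2k)$ as $k\to\infty$.*

**Corollary 1.** *There is a degraded channel with a binary state, a binary input $X_2$, $C_{21}=\ln2$ and $C_{22}=\frac12\ln 2$.*

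**Corollary 2.** *There is a degraded channel with $|\mathcal X_1|=1$ whose sum capacity strictly exceeds the supremum over $p(u_0,u_1,u_2,x_2|s)$ of*

$$\min_{j=1,2}I(U_0;Y_j)+I(U_1;Y_1|U_0)+I(U_2;Y_2|U_0)-I(U_1;U_2|U_0)-I(U_0,U_1,U_2;S).\tag{2}$$

*Proof.* See Appendix. ∎

Expression (2) is the sum-rate bound $\min\{E,F\}$ of [1, Theorem 1] with the auxiliary $W$ there constant.

**Remark 1.** The outer bound [1, Theorem 3] contains the inequality $R_{21}+R_{22}\le I(U_0,U_2;Y_2)-I(U_0,U_2;S)$. This implies $C_{21}\le C_{22}$, contrary to Corollary 1. Its proof applies Fano's inequality to $M_{21}$ at receiver 2. That step is valid only in the variant where receiver 2 must also decode $M_{21}$.

**Remark 2.** The different orders in Theorems 1 and 2 come from the second informed encoder. In a broadcast channel, the rate spent on describing $K$ to receiver 2 could have carried a message instead. In a Z channel, transmitter 1 can cancel a description of $K$ but cannot cancel a message, so the description may be free.

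## IV. Degraded Z Channel with a State-Free Degrading Link

If the channel is strongly degraded and encoder 1 ignores the state, receiver 2 can simulate $Y_1^n$, and so $R_{21}+R_{22}\le C_{22}$. Once encoder 1 knows the state, even this smaller class approximates every Z channel without state, and hence every such broadcast channel.

**Theorem 3.** *Let $\mathsf W$ be a Z channel without state and let $\epsilon>0$. There are a strongly degraded state-dependent Z channel $\mathsf W''$ and a constant $L$ such that, for all $R_{11},R_{21},R_{22}\ge0$:*

1. *If $(R_{11},R_{21},R_{22})\in\mathcal C(\mathsf W)$, then $(L+R_{11},R_{21},R_{22})\in\mathcal C(\mathsf W'')$.*
2. *If $(L+R_{11},R_{21},R_{22})\in\mathcal C(\mathsf W'')$, then $\big((R_{11}-\epsilon)^+,(R_{21}-\epsilon)^+,(R_{22}-\epsilon)^+\big)\in\mathcal C(\mathsf W)$.*

*Proof.* See Appendix. ∎

## V. The Largest Advantage of the Degraded Receiver

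For $R>0$, let $\Phi(p,R)$ be the infimum of $C_{22}$ over degraded Z channels with state law $p$ and $C_{21}\ge R$. The input and output alphabets may be any finite sets. Let $\Phi_k(R)$ be the infimum of $\Phi(p,R)$ over laws $p$ on at most $k$ letters.

**Theorem 4.** *For every law $p$ on $[k]$ and every $R>0$,*

$$\Phi(p,R)=\inf\Big\{\sum_j\mu_jG(w^j,\pi^j):\ \sum_j\mu_jw^j=p,\ \ \sum_j\mu_j\,r(w^j,\pi^j)\ge R\Big\},\tag{3}$$

*where $\mu$ ranges over finite probability vectors; $k+2$ terms suffice. The same quantity is the infimum of the Gel'fand–Pinsker capacity over single-user channels with state law $p$ and $\bar C\ge R$.*

Put $\kappa(a,b)=\varphi(a+b)-\varphi(a)-\varphi(b)$.

**Corollary 3.** *$\Phi_2$ is the lower convex envelope on $[0,\infty)$ of*

$$R\ \mapsto\ R-\sup_{0<w\le1}\Big[h(w)-\kappa\big(w,(1-w)e^{-R/w}\big)\Big].$$

Let $R_*\approx1.5936$ be the positive root of $x=2(1-e^{-x})$. Let $c=(e^{R_*}-1)/R_*^2\approx1.544$, and define

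$$\psi(R)=\begin{cases}cR^2,&R\le R_*,\\ e^R-1,&R\ge R_*.\end{cases}$$

**Corollary 4.** *Both as $k\to\infty$ with $R>0$ fixed, and as $R\to0$ with $k\ge2$ fixed,*

$$\Phi_k(R)=(1+o(1))\,\frac{\psi(R)}{2(k-1)}.$$

*Proof.* See Appendix. ∎

**Remark 3.** With one bit of state, $C_{22}$ can be as small as about $0.772\,C_{21}^2$ at low rates, and asymptotically no smaller. In particular, two states already allow an unbounded ratio $C_{21}/C_{22}$.

**Remark 4.** By [9, Theorem 2], $\bar C$ is the capacity of the Gel'fand–Pinsker channel with non-signaling assistance. Theorem 4 therefore also determines the largest gain from such assistance for a given state law.

## VI. Conclusion

We showed that degraded state-dependent Z channels approximate all finite Z channels. Any method that evaluates their capacity regions to a prescribed accuracy thus does the same for the general model. We found the worst-case approximation error exactly for broadcast channels and to first order for Z channels, and we determined how far the degraded receiver can outperform the other one. The constructions use large output alphabets, and we make no claim about Gaussian channels.

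## VII. Appendix

### A. Preliminary lemmas

We use two elementary facts. First, let $S\sim\rho$ and $Y\sim W_S$, where every $W_s$ is absolutely continuous with respect to $Q$. For a positive law $p$,

$$D\Big(\sum_s\rho_sW_s\Big\|Q\Big)-D(\rho\|p)=\sum_s\rho_s\big[D(W_s\|Q)+\ln p_s\big]+H(S|Y).\tag{4}$$

The right side is concave in $\rho$.

Second, for $d\ge-1$ let $\zeta(d)=\varphi(1+d)-d=d^2\int_0^1\frac{1-t}{1+td}\,dt$. The integral gives

$$\Big|\zeta(d)-\frac{d^2}2\Big|\le\frac{|d|^3}2,\qquad \zeta(d)\ge\frac{d^2}{2(1+\delta)}\quad\text{if } d\le\delta,\ \delta>0.\tag{5}$$

**Lemma 1.** *Let $A_1,A_2,A_3,A_0,S^n$ be independent. Let $X_1^n$ be a function of $(A_1,A_0,S^n)$, and $X_2^n$ a function of $(A_2,A_3,A_0,S^n)$. Then*

$$\tfrac1n\big(I(A_1;Y_1^n|A_0),\ I(A_2;Y_1^n|A_1,A_0),\ I(A_3;Y_2^n|A_0)\big)\in\mathcal C(\mathsf W).$$

*Proof.* Regard $n$ uses, together with the two maps, as one use of a memoryless channel without state whose inputs are the $A_i$. Use independent random codebooks for $A_1,A_2,A_3$ and the time-sharing variable $A_0$. Receiver 1 decodes $A_1$ and then $A_2$, and receiver 2 decodes $A_3$. Each step treats the undecoded inputs as noise and succeeds by the packing lemma [13]. ∎

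**Lemma 2.** *The inequality*

$$G_q(\rho)\le\lambda D(\rho\|u_k)+\eta\quad\text{for all laws }\rho\text{ on }[k]\tag{6}$$

*holds in each of the following cases:*

*(a) $\lambda=1$ and $\eta=G_q(u_k)$.*

*(b) $k\ge eq$, $\lambda=\ln q/(\ln k-1)$ and $\eta=e(q-1)/k$.*

*Proof.* In the $k$-slot channel on $q$ letters, let $K\sim\rho$ and $X=t(K)$. The density of $T$ with respect to the uniform law is $q\sum_j\rho_j\mathbf 1\{T_j=t(j)\}$. Hence, for every map $t$,

$$k\ln q-H(T)=G_q(\rho).\tag{7}$$

By (4), $G_q(\rho)-D(\rho\|u_k)$ is concave. It is also symmetric, so it is largest at $u_k$. This proves (a).

For (b), Jensen's inequality gives

$$G_q(\rho)=\sum_j\rho_j\,\mathbb E\Big[\ln\Big(q\sum_i\rho_iB_i\Big)\Big|B_j=1\Big]\le\sum_j\rho_j\ln\big(1+(q-1)\rho_j\big).\tag{8}$$

For $0<x\le1$ we claim that

$$\ln(1+(q-1)x)\le\eta+\lambda[\ln(kx/e)]^+.$$

This is clear for $x\le e/k$. On $[e/k,1]$ the left side is convex in $\ln x$, the right side is affine in $\ln x$, and the inequality holds at both ends.

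Moreover, $x[\ln(kx/e)]^+\le x\ln(kx)-x+1/k$, because the right side is nonnegative. Summed over $x=\rho_1,\dots,\rho_k$, that right side equals $D(\rho\|u_k)$. Together with (8), this proves (b). ∎

**Lemma 3.** *Suppose (6) holds with $0\le\lambda\le1$. Let $K^n$ be i.i.d. uniform, and let $(V,X^n)$ depend on $K^n$ arbitrarily. Let $T^n$ be the output of the $k$-slot channel on $q$ letters, with decoys independent of $(V,X^n,K^n)$. Then*

$$nk\ln q-H(T^n|V)\le\lambda I(V;K^n)+n\eta.$$

*Proof.* Put $U_i=(V,T^{i-1},K_{i+1}^n)$ and

$$a_i=k\ln q-H(T_i|U_i),\qquad b_i=\ln k-H(K_i|U_i),$$

where $i$ is the time index. Given $U_i$, the output $T_i$ arises from $(X_i,K_i)$ through the slot channel. Any conditional law of $X_i$ given $K_i$ is a mixture of maps. So (7), concavity of entropy and (6) give $a_i\le\lambda b_i+\eta$.

Let $a=nk\ln q-H(T^n|V)$ and $b=I(V;K^n)$. Conditioning reduces entropy, so $a\le\sum_ia_i$. Telescoping $H(T^i,K_{i+1}^n|V)$ over $i$ gives $a-b=\sum_i(a_i-b_i)$; this is the Csiszár sum identity [13]. Therefore

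$$a-\lambda b=(1-\lambda)a+\lambda(a-b)\le\sum_i(a_i-\lambda b_i)\le n\eta.\qquad∎$$

**Lemma 4.** *For a channel $p(y|x,s)$ with state law $p$ on $[k]$, let $t_1,\dots,t_k$ be independent random inputs. Put*

$$P(y|s)=\mathbb E\,p(y|t_s,s),\qquad P(y)=\sum_sp_sP(y|s),$$

$$w_s(y)=\frac{p_sP(y|s)}{P(y)},\qquad L_s(y)=\frac{p(y|t_s,s)}{P(y|s)}.$$

*Omit outputs with $P(y)=0$, and set $L_s(y)=1$ if $P(y|s)=0$. Then the Gel'fand–Pinsker capacity is at least*

$$\sum_yP(y)\,\mathbb E\,\varphi\Big(\sum_sw_s(y)L_s(y)\Big).\tag{9}$$

*Proof.* In (1) take the Shannon strategy $U=(t_1,\dots,t_k)$, independent of $S$, and $X=t_S$. Then $P(y|U)/P(y)=\sum_sw_s(y)L_s(y)$, so (9) equals $I(U;Y)$. ∎

### B. Proof of Theorem 1

*Upper bound.* Take codes for the slot extension with vanishing error probability. By Fano's inequality and the independence of the messages and $K^n$,

$$nR_{11}\le I(M_{11};Y_1^n|K^n)+o(n),\qquad nR_{21}\le I(M_{21};Y_1^n|M_{11},K^n)+o(n).$$

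With $V=(M_{22},Y_2^n)$ we have $I(M_{22};T^n|Y_2^n)\le nk\ln q-H(T^n|V)$. Lemma 3 then gives

$$nR_{22}\le I(M_{22};Y_2^n)+\lambda I(M_{22},Y_2^n;K^n)+n\eta+o(n).\tag{10}$$

Now $I(M_{22};Y_2^n)\le I(M_{22};Y_2^n|K^n)$, and

$$I(M_{22},Y_2^n;K^n)\le I(M_{22},S^n,X_2^n;K^n)=I(X_2^n;K^n|M_{22},S^n)\le n\ln q.$$

Hence

$$nR_{22}\le I(M_{22};Y_2^n|K^n)+n(\lambda\ln q+\eta)+o(n).\tag{11}$$

Apply Lemma 1 to $\mathsf W$ with $(A_1,A_2,A_3,A_0)=(M_{11},M_{21},M_{22},K^n)$. Since $\mathcal C(\mathsf W)$ is closed, the excess is at most $\lambda\ln q+\eta$. Lemma 2(b) gives the stated bound.

*Lower bound.* Let $\mathcal X_2=\mathbb Z_q$ and $\mathcal X_1=\mathbb Z_q\cup\{*\}$. Let $S$ be binary with $\Pr(S=1)=\delta=\ln q/\ln(kq)$. Define $\mathsf W$ as follows.

- If $S=0$, then $Y_2=X_2$ and $Y_1=X_1+X_2$, with $*$ read as $0$.
- If $S=1$, then $Y_2$ is an erasure. Also $Y_1=X_1$ when $X_1\neq*$, and $Y_1=X_2$ when $X_1=*$.

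For any code, $Y_2^n$ is a function of $(Y_1^n,M_{11},S^n)$ and is independent of $M_{11}$ given $S^n$. Thus

$$nR_{11}-o(n)\le n\ln q-H(Y_1^n|M_{11},S^n)\le n\ln q-H(Y_2^n|S^n).$$

Also $H(Y_2^n|S^n)\ge I(M_{22};Y_2^n|S^n)\ge nR_{22}-o(n)$. So $R_{11}+R_{22}\le\ln q$ on $\mathcal C(\mathsf W)$.

Now take any $k$-state degraded extension. Degradedness at $S=1$ and $x_1=*$ shows that $X_2$ can be recovered from $(Y_2,T,K)$ whenever $S=1$. Receiver 2 knows $S^n$ from the erasures.

Fix $0<\gamma<\delta$, and let $\mathcal I$ be the first $\lfloor n(\delta-\gamma)\rfloor$ positions with $S=1$. Transmitter 2 sends $M_{22}$ uncoded on $\mathcal I$. On the positions with $S=0$ it writes $(K_i)_{i\in\mathcal I}$ in base $q$, padded with zeros. Since $\delta\ln k=(1-\delta)\ln q$, there are enough positions of both kinds with probability tending to one. Receiver 2 reads these keys and then recovers $M_{22}$.

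Transmitter 1 knows $X_2$ wherever $S=0$, because there it depends only on the states. It subtracts $X_2$ at those positions and never sends $*$. It can therefore make $Y_1^n$ equal to any sequence it chooses.

Letting $\gamma\to0$, the triple $(\ln q,0,\delta\ln q)$ lies in the capacity region of the extension. The excess is at least $\delta\ln q=(\ln q)^2/\ln(kq)$. ∎

### C. Proof of Theorem 2 and Corollaries 1 and 2

Let $|\mathcal X_1|=1$, so that $R_{11}=0$. With Lemma 2(a), inequality (10) becomes

$$nR_{22}\le I(M_{22},K^n;Y_2^n)+nG_q(u_k)+o(n).$$

Also $nR_{21}\le I(M_{21};Y_1^n)+o(n)$. Apply Lemma 1 with $A_2=M_{21}$, $A_3=(M_{22},K^n)$, and $A_0,A_1$ constant. The excess of the slot extension is at most $G_q(u_k)$.

Conversely, let $\mathsf W$ have no state, $Y_1=X_2$, and $Y_2$ constant. The excess of any extension is at least its $C_{22}$. Degradedness makes $X_2$ a function $x_K(y)$ of $K$ and the second output $y$.

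Use Lemma 4 with every $t_s$ uniform. Then $L_s(y)=q\mathbf 1\{t_s=x_s(y)\}$ whenever $w_s(y)>0$. Since $G_q$ is convex and symmetric,

$$C_{22}\ge\sum_yP(y)G_q(w(y))\ge G_q(u_k).$$

This proves the formula for $\Delta_0$. The bound $\ln(1+(q-1)/k)$ follows from (8). The asymptotic value follows from (5), because $d=qN/k-1$ has mean zero, variance $(q-1)/k$, and $\mathbb E|d|^3=O(k^{-3/2})$. ∎

For Corollary 1, take the slot extension of this last channel with $k=q=2$. It has $C_{21}=\ln2$ and $C_{22}=G_2(u_2)=\frac12\ln2$.

For Corollary 2, we use [10, Theorem 5]: there is a finite broadcast channel $\mathsf W$ without state whose private-message sum capacity strictly exceeds Marton's sum rate. That sum rate is the maximum of (2) with $S$ constant.

Evaluate (2) on the slot extension of $\mathsf W$, whose state is $K$ and whose second output is $(Y_2,T)$. Apply Lemma 3 with $n=1$, $\lambda=1$ and $V=(U_0,U_2,Y_2)$. It bounds both $I(U_2;T|U_0,Y_2)$ and $I(U_0,U_2;T|Y_2)$ by

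$$I(U_0,U_2;K)+I(K;Y_2|U_0,U_2)+G_q(u_k).$$

Furthermore,

$$I(U_1;U_2|U_0)+I(U_0,U_1,U_2;K)-I(U_0,U_2;K)=I(U_1;U_2,K|U_0).$$

Substitute these into each branch of the minimum. The value of (2) is then at most $G_q(u_k)$ plus Marton's expression for $\mathsf W$ with auxiliaries $U_0$, $U_1$ and $(U_2,K)$. The extension has at least the sum capacity of $\mathsf W$, and $G_q(u_k)\to0$. A large $k$ gives the claim. ∎

### D. Proof of Theorem 3

We attach a large noiseless link that works reliably only when transmitter 1 supplies the right key. A large noiseless component is also used to control the optimal input in [10].

Let $q=|\mathcal X_2|$, and let the state $K$ be uniform on $[k]$. Receiver 2 observes $(Y_2,T)$. Here $T$ is the output of the $k$-slot channel on $\mathcal X_2\times\{0,1\}$ with input $(X_2,1)$.

Transmitter 1 sends $(X_1,J,F)$, where $J\in[k]$ and $F\in[m]$. Put $L=\ln m$. If slot $J$ of $T$ contains $(x,1)$, receiver 1 observes $Y_1''=(Y_1,F)$, where $Y_1$ is drawn from $p(y_1|X_1,x)$. Otherwise $Y_1''$ is an erasure. This channel is strongly degraded, and choosing $J=K$ proves part 1.

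For part 2, take codes of rates $(L+R_{11},R_{21},R_{22})$ with vanishing error probability. Let $\beta=\frac1n\sum_i\Pr(J_i\ne K_i)$. A wrong slot causes an erasure with probability $1/2$, so

$$nL-o(n)\le H(Y_1''^{\,n})\le n\big[\ln(2|\mathcal Y_1|)+L-\beta L/2\big].$$

Thus $\beta\le\beta_0+o(1)$, where $\beta_0=2\ln(2|\mathcal Y_1|)/L$. Take $m$ large enough that $\beta_0<1/2$.

Let $\tilde Y_{1i}=Y_{1i}$ when $J_i=K_i$, and otherwise draw $\tilde Y_{1i}$ afresh from $p(y_1|X_{1i},X_{2i})$. Then $\tilde Y_1^n$ is an output of $\mathsf W$. Let $E_i$ be blank when $J_i=K_i$, and otherwise let it record the letter $Y_{1i}$ or the erasure that was received. Then $Y_1''^{\,n}$ is a function of $(\tilde Y_1^n,F^n,E^n)$, and

$$H(E^n)\le n\nu+o(n),\qquad\nu=h(\beta_0)+\beta_0\ln(|\mathcal Y_1|+1).$$

We have $H(F^n)\le nL$, and $F^n$ is a function of $(M_{11},K^n)$. Fano's inequality therefore gives

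$$n(L+R_{11})\le I(M_{11};\tilde Y_1^n|K^n)+nL+n\nu+o(n),$$

$$nR_{21}\le I(M_{21};\tilde Y_1^n|M_{11},K^n)+n\nu+o(n).$$

Inequality (11) also holds, with $\lambda$ and $\eta$ taken from Lemma 2(b) for $2q$ letters. Choose $m$ and $k$ so large that $\nu\le\epsilon$ and $\lambda\ln q+\eta\le\epsilon$. Lemma 1 with $A_0=K^n$ completes the proof. ∎

### E. Proof of Theorem 4

In a degraded channel,

$$I(M_{21};Y_1^n|M_{11},S^n)\le I(X_2^n;Y_2^n|M_{11},S^n)\le n\bar C,$$

so $C_{21}\le\bar C$. Equality holds for the degraded choice $Y_1=(Y_2,S)$. It therefore suffices to prove the single-user statement. The bound of $k+2$ terms is Carathéodory's theorem.

*Converse.* Let $L\ge0$ be a finitely valued random variable with $\mathbb EL=1$ and $\mathbb E\varphi(L)=\ln(1/\pi)$. Let $B\sim\mathrm{Bernoulli}(\pi)$. We claim that, for all $b,w\ge0$,

$$\mathbb E\,\varphi(b+wL)\ge\mathbb E\,\varphi(b+wB/\pi).\tag{12}$$

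The case $w=0$ is trivial. For $w,x>0$ we can write $\varphi(b+wx)-\varphi(b)=x\,g(\ln x)$, where

$$g(v)=w\int_0^1\big[1+\ln(b+\theta we^v)\big]\,d\theta$$

is convex in $v$. Under the law with density $L$, the mean of $\ln L$ is $\ln(1/\pi)$. Jensen's inequality gives

$$\mathbb E\varphi(b+wL)-\varphi(b)\ge g\big(\ln(1/\pi)\big)=\pi\big[\varphi(b+w/\pi)-\varphi(b)\big],$$

which is (12).

Now apply Lemma 4 with $t_s$ capacity-achieving for state $s$, and set $\pi_s(y)=\exp(-\mathbb E\varphi(L_s(y)))$. Then

$$\sum_yP(y)w(y)=p,\qquad\sum_yP(y)\,r(w(y),\pi(y))=\bar C.$$

For fixed $y$ the variables $L_s(y)$ are independent, so (12) lets us replace them one at a time in (9). This yields

$$C_{22}\ge\sum_yP(y)\,G(w(y),\pi(y)).$$

If $\bar C\ge R$, this mixture is feasible in (3).

*Construction.* Take a feasible mixture in (3) and an integer $m>\max_{j,s}1/\pi_s^j$. Put $\tilde\pi_s^j=(m\pi_s^j-1)/(m-1)$.

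The input alphabet is $[m]$. The output is $Y=(J,B)$, where $B=(B_{s,x})$ is a binary $k\times m$ array. Let $Q$ be the law under which $J\sim\mu$ and, given $J=j$, the $B_{s,x}$ are independent $\mathrm{Bernoulli}(\tilde\pi_s^j)$. Define

$$p(j,b\,|\,x,s)=Q(j,b)\,\frac{w_s^j\,b_{s,x}}{p_s\,\tilde\pi_s^j}.$$

This sums to one because $\sum_j\mu_jw^j=p$. In words, given $(x,s)$, the index $J$ has law $\mu_jw_s^j/p_s$, the entry $B_{s,x}$ is set to one, and the other entries are drawn as under $Q$.

For a uniform input, Jensen's inequality gives

$$I(X;Y|S=s)=\mathbb E\ln\frac m{\sum_{x'}B_{s,x'}}\ \ge\ \sum_j\frac{\mu_jw_s^j}{p_s}\ln\frac m{1+(m-1)\tilde\pi_s^j}.$$

The last logarithm equals $\ln(1/\pi_s^j)$. Hence $\bar C\ge R$.

For a law $\rho$ on $[k]$ and a map $t:[k]\to[m]$, put

$$f(\rho)=D\Big(\sum_s\rho_s\,p(\cdot\,|t(s),s)\Big\|Q\Big)-D(\rho\|p).$$

The law of $(J,B_{1,t(1)},\dots,B_{k,t(k)})$ under $Q$ does not depend on $t$, so neither does $f$. By (4), $f$ is concave. Since $I(U;Y)\le\mathbb E\,D(P_{Y|U}\|Q)$, every choice in (1) satisfies

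$$I(U;Y)-I(U;S)\le\mathbb E f(P_{S|U})\le f(p)=\sum_j\mu_jG(w^j,\tilde\pi^j).$$

Letting $m\to\infty$ proves (3). ∎

### F. Proof of Corollary 3

The quantity $\Phi_k$ is given by (3) without the constraint on $\sum_j\mu_jw^j$. For $k=2$, expanding the expectation gives

$$G(w,\pi)=r(w,\pi)-h(w_1)+\kappa(w_1\pi_2,w_2\pi_1).\tag{13}$$

If $w_1w_2=0$ this equals $r$, which is the value at $w=1$ in the corollary. Otherwise, fix $w$ and $r$. Then $(\ln\pi_1,\ln\pi_2)$ moves on a segment whose endpoints have $\pi_1=1$ or $\pi_2=1$.

We claim that $\ln\kappa(a,b)$ is concave in $(\ln a,\ln b)$. By homogeneity it suffices to consider $\ln\kappa(x,1)$. Its derivative in $\ln x$ is $1/(1+\varrho)$, where

$$\varrho=\frac{\ln(1+x)}{x\ln(1+1/x)}.$$

Using $\ln(1+z)\le z$ twice,

$$\frac{d\ln\varrho}{d\ln x}=\frac{x}{(1+x)\ln(1+x)}-1+\frac1{(1+x)\ln(1+1/x)}\ge\frac1{1+x}-1+\frac x{1+x}=0.$$

This proves the claim, so (13) is smallest at an endpoint of the segment. By symmetry we may take $\pi_2=1$ and $\pi_1=e^{-r/w_1}$, which gives the stated function.

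That function is nonnegative and vanishes at zero, so its convex envelope is nondecreasing. The inequality constraint in (3) may therefore be replaced by equality. ∎

### G. Proof of Corollary 4

The number $R_*$ minimizes $(e^x-1)/x^2$ over $x>0$, so $\psi(x)\le e^x-1$. The function $\sqrt{e^x-1}$ is convex for $x\ge\ln2$ and is tangent to the line $\sqrt c\,x$ at $R_*$. Hence $\sqrt\psi$ is convex.

*Upper bound.* Let $\tau=\min\{1,R/R_*\}$. Take $w_k=1-\tau$ and $\pi_k=1$. For $s<k$, take $w_s=\tau/(k-1)$ and $\pi_s=e^{-R/\tau}$. Then $r=R$.

The variable $d=\sum_sw_sB_s/\pi_s-1$ has mean zero and variance $\psi(R)/(k-1)$. In both limits $e^{-R/\tau}$ stays fixed, so $\mathbb E|d|^3=O(\tau^3k^{-3/2})$. Now (5) gives the upper bound.

*Lower bound.* Take a mixture whose average of $r$ is at least $R$, and let $\Gamma$ be its average of $G$. By the upper bound we may assume that $\Gamma=O(1/k)$ in the first limit and $\Gamma=O(R^2)$ in the second.

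For a pair $(j,s)$, abbreviate $\mu=\mu_j$, $w=w_s^j$ and $\pi=\pi_s^j$. Put $\ell=\ln(1/\pi)$ and $v=w(e^\ell-1)$. Pairs with $w=0$ are ignored.

The function $G$ is a relative entropy with respect to the product law of $(B_s)$. It is therefore at least the sum of the marginal relative entropies, and

$$\Gamma\ge\sum_{j,s}\mu\,g,\qquad g=\mathbb E\,\varphi\big(1-w+wB_s/\pi\big)=(1-\pi)\zeta(-w)+\pi\zeta(v).$$

Fix $\delta>0$, and call a pair *small* if $v\le\delta$ and *large* otherwise. For a small pair, (5) gives

$$g\ge\frac{w^2(e^\ell-1)}{2(1+\delta)}.\tag{14}$$

For a large pair, $\pi=w/(w+v)\ge w/(1+v)$. So, with $c_\delta>0$ depending only on $\delta$,

$$g\ge w\Big[\ln(1+v)-\frac v{1+v}\Big]\ge c_\delta\,w\,[1+\ln(1+v)].$$

The large pairs thus have total weight $\beta=\sum\mu w\le\Gamma/c_\delta$. Since $\ell\le\ln(1+v)+\ln(1/w)$, Jensen's inequality gives

$$\sum_{\text{large}}\mu w\ell\le\Gamma/c_\delta+\beta\ln(k/\beta).$$

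This is $o(R)$ in both limits.

Let $\mathcal P$ be a set of small pairs with at most $k'$ pairs for each $j$. Jensen's inequality for $\sqrt\psi$, the Cauchy–Schwarz inequality and (14) give

$$\psi\Big(\sum_{\mathcal P}\mu w\ell\Big)\le\Big(\sum_{\mathcal P}\mu w\sqrt{e^\ell-1}\Big)^2\le2k'(1+\delta)\,\Gamma.\tag{15}$$

When $k\to\infty$, let $\mathcal P$ contain all small pairs and take $k'=k$.

When $R\to0$, also discard, for each $j$, one index with the largest weight, and take $k'=k-1$. Such an index has $w\ge1/k$. If its pair is small, then $w\ell\le kw^2(e^\ell-1)\le2k(1+\delta)g$. The discarded small pairs thus contribute $O(\Gamma)=o(R)$ to $\sum\mu w\ell$.

In both cases $\sum_{\mathcal P}\mu w\ell\ge R(1-o(1))$. So (15) gives

$$\Gamma\ge(1-o(1))\,\frac{\psi(R)}{2(k-1)(1+\delta)}.$$

Letting $\delta\to0$ completes the proof. ∎

## References

[1] S. Hajizadeh and M. Monemizadeh, "State-dependent Z channel," arXiv:1301.6272.

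[2] S. Vishwanath, N. Jindal, and A. Goldsmith, "The 'Z' channel," in *Proc. IEEE GLOBECOM*, 2003, pp. 1726–1730.

[3] H. F. Chong, M. Motani, and H. K. Garg, "Capacity theorems for the 'Z' channel," *IEEE Trans. Inf. Theory*, vol. 53, no. 4, pp. 1348–1365, 2007.

[4] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Develop.*, vol. 2, pp. 289–293, 1958.

[5] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, no. 1, pp. 19–31, 1980.

[6] Y. Steinberg, "Coding for the degraded broadcast channel with random parameters, with causal and noncausal side information," *IEEE Trans. Inf. Theory*, vol. 51, no. 8, 2005.

[7] S. A. Jafar, "Capacity with causal and noncausal side information: A unified view," *IEEE Trans. Inf. Theory*, vol. 52, no. 12, pp. 5468–5474, 2006; arXiv:cs/0511001.

[8] A. S. Cohen and R. Zamir, "Entropy amplification property and the loss for writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 54, no. 4, 2008.

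[9] Y. Yao and S. A. Jafar, "Virtual signaling of CSIT via non-signaling assistance," arXiv:2506.17803.

[10] M. Huang, Y. Liu, and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869.

[11] R. L. Rivest, "Chaffing and winnowing: Confidentiality without encryption," *CryptoBytes*, vol. 4, no. 1, 1998.

[12] U. M. Maurer, "Conditionally-perfect secrecy and a provably-secure randomized cipher," *J. Cryptology*, vol. 5, no. 1, pp. 53–66, 1992.

[13] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
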